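# SMOOTHED COMPLEXITY OF A DUAL ALGORITHM FOR THE NEAREST PAIR OF POINTS IN TWO POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract** Fujishige and Zhan showed that a nearest pair of points in two polytopes can be found by finitely many rotations of two parallel supporting hyperplanes. We keep their rotation, change the rule for deleting points, and bound the number of steps. Suppose that the $N$ generating points are arbitrary points of the unit ball of $\mathbf R^n$, perturbed by independent Gaussian noise of standard deviation $\sigma\le (n\log N)^{-1/2}$. From a random initial direction, the algorithm finds an exact nearest pair in an expected number of $O(n^{5/4}\sigma^{-1/2}\log N\,\log^{1/2}(N/\sigma))$ steps, each of $O(nN)$ arithmetic operations. The polytopes may intersect, and the bound does not depend on their distance. The exponent of $\sigma$ is best possible for this algorithm in every dimension $n\ge2$.

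## 1. Introduction

Wolfe [17] gave a primal active-set algorithm for the minimum-norm point of a polytope. Fujishige and Zhan gave a dual one [6] and extended it in [7] to the nearest pair of points in two polytopes. The main result of [7] is that this algorithm terminates. The experiments reported there suggest that its number of major cycles grows slowly with the number of points.

Later work has not explained such behavior. Wolfe's algorithm is exponential in the worst case (De Loera, Haddock and Rademacher [3]; Disser and Mosis [4]). Gärtner's randomized algorithm [8] is subexponential in the dimension. The bounds of Lacoste-Julien and Jaggi [11] and of Fujishige, Kitahara and Végh [5] depend on condition numbers. In the smoothed model of Spielman and Teng [14], Rademacher and Shu [13] showed that a perturbed simplex is well conditioned, but that the standard condition numbers of Frank–Wolfe methods cannot give a polynomial bound for general polytopes. We know of no published polynomial smoothed bound for an active-set method for the general problem.

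In this paper we prove such bounds for a variant of the algorithm of [7]. Take $N$ points in the unit ball of $\mathbf R^n$ and Gaussian noise with $\sigma\le(n\log N)^{-1/2}$. Count every insertion or deletion of a point as a cycle, and let $\tilde O$ hide powers of $\log(N/\sigma)$.

1. From a random direction, the expected number of cycles is $\tilde O(n^{5/4}\sigma^{-1/2})$. No separating hyperplane is required (Theorem 4.1).
2. From a separating hyperplane whose normal is independent of the noise, all hyperplanes remain separating, and the bound is $\tilde O(n\sigma^{-1})$ (Theorem 4.2).
3. The exponent of $\sigma$ in the first bound cannot be improved (Theorem 5.1).

For comparison, the best smoothed pivot bound we know for linear programming with $n$ variables and $N$ constraints is $O(n^{11/4}\sigma^{-1/2}\log^{7/4}N)$, due to Bach and Huiberts [1]. Our results concern the number of active-set steps. We claim neither a polynomial worst-case bound nor a smaller arithmetic cost than that of interior point methods.

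The deletion rule is the classical one of parametric quadratic programming [2, 16]; our contribution is the analysis. Random directions were used for the simplex method by Kelner and Spielman [10], and the idea of combining a random direction with random data to reach $\sigma^{-1/2}$ is from [1]. We attach to each cycle the speed $\beta$ at which the weight of the entering or leaving point changes. The noise bounds $\sum\beta$, through the convexity of the distance function. The random direction bounds $\sum1/\beta$, through the divergence theorem. The Cauchy–Schwarz inequality then bounds the number of cycles.

Section 2 contains the definitions and some elementary lemmas. Section 3 describes the algorithm and shows its validity. The upper bounds are proved in Section 4 and the lower bound in Section 5.

## 2. Preliminaries

Let $Q=\{q_i\mid i\in I\}$ and $R=\{r_j\mid j\in J\}$ be nonempty finite sets in $\mathbf R^n$, $n\ge2$, with convex hulls $\mathrm C(Q)$ and $\mathrm C(R)$. Put $N=|I|+|J|$. For $\zeta\in\mathbf R^n$ consider the problem

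$$\text{Minimize }\ \|x+\zeta-y\|\quad\text{subject to }\ x\in \mathrm C(Q),\ y\in \mathrm C(R). \tag{2.1}$$

The nearest pair problem is the case $\zeta=0$. As in [7], for a unit vector $d$ put $g(d)=\min_{i,j}d^{\mathsf T}(q_i-r_j)$. This is the signed gap between the two supporting hyperplanes with normal $d$, and they are *separating* if $g(d)\ge0$. Every feasible pair satisfies

$$g(d)+d^{\mathsf T}\zeta\le d^{\mathsf T}(x+\zeta-y)\le\|x+\zeta-y\|. \tag{2.2}$$

Logarithms are natural. The letter $C$ and all implied constants are absolute.

For nonempty $A\subseteq Q$ and $B\subseteq R$, write $S=(A,B)$ and $|S|=|A|+|B|$. Let $T_A$ and $T_B$ be the linear spaces spanned by differences within $A$ and within $B$. Put $T_S=T_A+T_B$, and let $\Pi_S$ be the orthogonal projection onto $T_S^\perp$. We assume:

**(G1)** $\dim T_S=|S|-2$ whenever $|S|\le n+2$.

We call $S$ a *basis* if $|S|\le n+1$. For a basis, $\|x+\zeta-y\|$ has a unique minimizer $(x^S(\zeta),y^S(\zeta))$ over the affine hulls of $A$ and $B$. The affine coordinates of these two points are the *weights* $\lambda_p^S(\zeta)$, $p\in S$. With any $a\in A$ and $b\in B$,

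$$z^S(\zeta):=x^S(\zeta)+\zeta-y^S(\zeta)=\Pi_S(a-b+\zeta).$$

For $p\notin S$ put $e_p=p-a$ if $p\in Q$, and $e_p=b-p$ if $p\in R$. The *slack* of $p$ is $s_p^S(\zeta)=z^S(\zeta)^{\mathsf T}e_p$.

The weights and slacks are $N$ affine functions of $\zeta$, which we call the *test values* of $S$. The *cell* $\Gamma_S$ is the polyhedron on which all of them are nonnegative. We say that $S$ is *strictly optimal* at $\zeta$ if all test values are positive and $z^S(\zeta)\ne0$.

**Lemma 2.1** (Optimality): *If $\zeta\in\Gamma_S$, then $(x^S,y^S)$ solves (2.1). If also $z^S\ne0$ and $d=z^S/\|z^S\|$, then the hyperplanes with normal $d$ through $A$ and $B$ support $\mathrm C(Q)$ and $\mathrm C(R)$, and $g(d)+d^{\mathsf T}\zeta=\|z^S\|$. At most one basis is strictly optimal at a given $\zeta$.*

(Proof) The pair is feasible because the weights are nonnegative. Suppose $z^S\neq0$. Since $d\perp T_S$ and the slacks are nonnegative, $d^{\mathsf T}q\ge d^{\mathsf T}x^S$ on $Q$ and $d^{\mathsf T}r\le d^{\mathsf T}y^S$ on $R$, with equality on $A$ and $B$. Hence equality holds in (2.2).

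The vector $z^S$ is the unique minimum-norm point of $\mathrm C(Q)+\zeta-\mathrm C(R)$. In the strict case $A$ and $B$ are exactly the sets of points on the two hyperplanes, so $\zeta$ determines $S$. □

**Lemma 2.2** (Exchange): *Let $|S|\le n$, $p\notin S$, $S'=S\cup\{p\}$ and $h=\|\Pi_Se_p\|$. Then $h>0$ and*

$$\lambda_p^{S'}=-s_p^S/h^2. \tag{2.3}$$

*Where this function vanishes, $S$ and $S'$ have the same $x,y,z$ and the same remaining test values.*

(Proof) (G1) gives $h>0$. If $p$ has weight $\lambda$ and the other weights are optimized, the residual is $z^S+\lambda\Pi_Se_p$. Its norm is smallest at $\lambda=-s_p^S/h^2$. If this is zero, the two minimizers coincide. □

Fix $v\ne0$. Let $U_S$ be the set of $t>0$ for which $S$ is strictly optimal at $tv$, and put $\rho_S(t)=\|z^S(tv)\|$. The sets $U_S$ are open and disjoint. Where $\rho_S>0$, differentiation gives

$$\rho_S''=\|(\Pi_S-dd^{\mathsf T})v\|^2/\rho_S,\qquad d=z^S(tv)/\rho_S(t). \tag{2.4}$$

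**Lemma 2.3:** *We have $\sum_S\int_{U_S}\rho_S''\,dt\le2\|v\|$. If all points have norm at most $D$, then*

$$\rho_S''(t)\le\frac{8D^2}{\|v\|t^3}\qquad(t\in U_S,\ t\ge4D/\|v\|).$$

(Proof) On $U_S$, the function $\rho_S$ equals the distance from $tv$ to $\mathrm C(R)-\mathrm C(Q)$. This distance is convex and $\|v\|$-Lipschitz in $t$, which proves the first claim.

Since $(\Pi_S-dd^{\mathsf T})(a-b+tv)=0$, the numerator in (2.4) is at most $4D^2/t^2$. The denominator is at least $t\|v\|-2D\ge t\|v\|/2$. □

We need one more assumption of general position.

**(G2)** The numbers $v^{\mathsf T}p$, $p\in Q\cup R$, are distinct. For every basis $S$ and real $t$ with $z^S(tv)\ne0$, at most one test value of $S$ vanishes at $tv$.

In the *smoothed model*, the $N$ points are independent Gaussian vectors with covariance $\sigma^2I_n$, $\sigma>0$, and arbitrary means of norm at most $1$. Put

$$D=1+4\sigma\sqrt{n\log N},\qquad \kappa=D/\sigma=\sigma^{-1}+4\sqrt{n\log N}.$$

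Thus $\kappa\le5/\sigma$ when $\sigma\le(n\log N)^{-1/2}$.

A standard Gaussian vector has norm greater than $\sqrt n+s$ with probability at most $e^{-s^2/2}$. Hence each point $p$ satisfies

$$\Pr\bigl[\|p-\mathrm Ep\|>4\sigma\sqrt{n\log N}\,\bigr]\le N^{-(n+2)}. \tag{2.5}$$

Let $\mathcal B$ be the event that all points have norm at most $D$. It fails with probability at most $N^{-(n+1)}$.

Let $\eta$ be the average of the noise vectors of $Q$, and put $Q^\circ=Q-\eta$. Then $\eta$ is a centered Gaussian vector with covariance $(\sigma^2/|I|)I_n$, independent of $(Q^\circ,R)$. The test values for $(Q,R)$ at $tv$ are those for $(Q^\circ,R)$ at $\eta+tv$.

**Lemma 2.4:** *In the smoothed model, (G1) and (G2) hold almost surely for each fixed $v\ne0$.*

(Proof) (G1) and the first part of (G2) fail only on proper algebraic sets. Condition on $(Q^\circ,R)$ and fix a basis $S$.

The weights parametrize $T_S$ by a product of two affine coordinate systems. Hence two weights vanish together on a flat of codimension two, or nowhere. A slack has gradient $\Pi_Se_p\in T_S^\perp$, which is nonzero by (G1), whereas the gradient of a weight lies in $T_S$. So the same holds for a weight and a slack. It also holds for two slacks if $|S|\le n$, since their gradients are independent by (G1). If $|S|=n+1$, then $T_S^\perp$ is a line, and a slack vanishes only when $z^S=0$.

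The line $\eta+\mathbf Rv$ almost surely misses finitely many given flats of codimension two. □

## 3. A Dual Algorithm with a Parametric Deletion Rule

The following procedure solves (2.1) for $\zeta=tv$ as $t$ decreases from $+\infty$ to $0$.

**Procedure Rotate($v$)**

**Input:** $Q$, $R$ and $v\ne0$ satisfying (G1) and (G2).

**Output:** A nearest pair, or a *contact*, that is, $x\in\mathrm C(Q)$, $y\in\mathrm C(R)$ and $t>0$ with $x+tv=y$.

**Step 0:** Let $a$ minimize $v^{\mathsf T}q$ over $Q$ and let $b$ maximize $v^{\mathsf T}r$ over $R$. Put $S:=(\{a\},\{b\})$ and $t:=+\infty$.

**Step 1:** Find the largest $t'\in[0,t)$ such that $z^S$ or a test value of $S$ vanishes at $t'v$. If there is none, take $t'=0$. Put $t:=t'$.

**Step 2:** (a) If $t=0$, return the nearest pair $(x^S(0),y^S(0))$.

(b) If $z^S(tv)=0$, return the contact $(x^S(tv),y^S(tv),t)$.

**Step 3:** Let $p$ be the point whose test value vanishes. Insert $p$ into $S$ if $p\notin S$, and delete it otherwise. Go to Step 1. (End)

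A *cycle* is one pass through Steps 1–3. If a cycle begins at a finite $t$, then

$$z^S(t'v)=\frac{t'}{t}\,z^S(tv)+\Bigl(1-\frac{t'}{t}\Bigr)z^S(0).$$

So Step 1 turns the two supporting hyperplanes about $A$ and $B$, moving their normal toward the shortest vector between the affine hulls. This is the rotation (3.5)–(3.6) of [7]. The algorithm of [7] deletes points until its working set is a corral before it rotates again. Here a point is deleted only when its weight in the translated problem reaches zero.

**Lemma 3.1:** *Rotate($v$) returns a correct output after at most $N^{n+1}$ cycles, each of $O(nN)$ arithmetic operations. The gap $g(d)$ of its supporting hyperplanes never decreases. If $\|v\|=1$ and $g(v)\ge0$, then $\rho_S(t)\ge t$ throughout, all the hyperplanes are separating, and the output is a nearest pair.*

(Proof) We claim that at the beginning of a cycle $S$ is strictly optimal for all parameters slightly below $t$. After Step 0 this holds for all large parameters. Given the claim, $S$ is strictly optimal on $(t',t)$ and $t'v\in\Gamma_S$, so the outputs of Step 2 are correct.

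In Step 3 the point $p$ is unique by (G2). If it is inserted, then $|S|\le n$, since otherwise a zero slack would imply $z^S=0$. If it is deleted, it is not the only point on its side, since its weight is zero. The old test value of $p$ is affine and positive just above the new $t$, hence negative below it. By Lemma 2.2, its new test value is positive below $t$, and the other test values are positive near $t$. This proves the claim.

It also shows that no basis recurs, and there are at most $N^{n+1}$ bases. The optimality equations for $S$ have a nonsingular bordered Gram matrix of order $|S|+2$. This matrix changes by one row and column per cycle, so its inverse can be updated in $O(n|S|)$ operations. The slacks cost $O(nN)$.

By Lemma 2.1 and (2.2), the normal $d_t$ at parameter $t$ maximizes $g(d)+t\,d^{\mathsf T}v$ over unit vectors. For $t<s$, multiply the inequality comparing $d_t$ with $d_s$ at $t$ by $s$, multiply the reverse comparison at $s$ by $t$, and add. This gives $g(d_t)\ge g(d_s)$.

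Finally, if $\|v\|=1$ and $g(v)\ge0$, then $\rho_S(t)=g(d_t)+t\,d_t^{\mathsf T}v\ge g(v)+t$. Hence $\rho_S(t)\ge t$ and $g(d_t)\ge g(v)$, and no contact occurs. □

When no separating hyperplane is given, we proceed as follows.

**The Randomized Dual Algorithm**

Draw a centered Gaussian vector $v$ with covariance $I_n/n$. Run Rotate($v$) and, if it returns a contact, Rotate($-v$). If either run returns a nearest pair, output it. Otherwise we have $x_1+t_1v=y_1$ and $x_2-t_2v=y_2$ with $t_1,t_2>0$. Output the pair

$$\frac{t_2x_1+t_1x_2}{t_1+t_2}=\frac{t_2y_1+t_1y_2}{t_1+t_2},$$

which is a common point of the two polytopes. (End)

In this algorithm the hyperplanes are always supporting, but their gap may be negative.

## 4. The Number of Cycles

The following two theorems hold for every $\sigma>0$.

**Theorem 4.1:** *In the smoothed model, the randomized dual algorithm almost surely finds an exact nearest pair. Its expected number of cycles, over the noise and $v$, is*

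$$O\bigl(n^{5/4}\,\kappa^{1/2}\,\log N\,\log^{1/2}(N\kappa)\bigr).$$

**Theorem 4.2:** *In the smoothed model, let $c$ be a unit vector independent of the noise, and let $K$ be the number of cycles of Rotate($c$). Then*

$$\mathrm E\bigl[K\cdot\mathbf 1\{g(c)\ge0\}\bigr]=O\bigl(n\,\kappa\,\log^{3/2}N\,\log^{1/2}(N\kappa)\bigr).$$

A *switch* is a triple $(t,S,p)$, $p\notin S$, such that Step 3 at parameter $t$ passes from $S$ to $S\cup\{p\}$ or in the opposite direction. A run has one more cycle than switches. By Lemma 3.1, the complement of $\mathcal B$ contributes at most $1$ to the expected number of cycles of a run. So it suffices to count switches on $\mathcal B$.

For a switch write $\Pi_Se_p=hu$ with $\|u\|=1$, and define

$$\alpha=\frac{h\,|u^{\mathsf T}v|}{\rho_S(t)},\qquad\beta=\frac{|u^{\mathsf T}v|}{h}.$$

Both are positive, since the test value of $p$ changes sign. Here $\alpha$ is the speed at which the hyperplane of $S$ sweeps over $p$. By (2.3), $\beta$ is the speed of the weight of $p$ in $S\cup\{p\}$.

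We have $u\in T_S^\perp$, and $u\perp d$ because $s_p^S=0$. Thus (2.4) gives $(u^{\mathsf T}v)^2\le\rho_S\rho_S''$. On $\mathcal B$ we also have $h\le2D$. Consequently, on $\mathcal B$,

$$\beta\le\frac{\rho_S''}{\alpha},\qquad 1\le\frac{2D\sqrt{\rho_S''/\rho_S}}{\alpha}. \tag{4.1}$$

### 4.1. Using the noise

For an open halfspace $H$, let $\mu_p(H)$ be the probability that an independent copy of the point $p$ lies in $H$. Define

$$M_Q=\sup\Bigl\{\sum_{q\in Q}\mu_q(H)\Bigm|H\cap Q=\emptyset\Bigr\},$$

and define $M_R$ likewise. The next lemma is the usual double sampling argument [9].

**Lemma 4.3:** $\mathrm E[M_Q+M_R]=O(n\log N)$.

(Proof) Let $Q'$ be an independent copy of $Q$, and let $m\ge8$. Suppose $M_Q>m$, and fix a halfspace witnessing this. The number of points of $Q'$ in it has mean greater than $m$ and variance at most its mean. By Chebyshev's inequality it is at least $m/2$ with probability at least $1/2$.

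Now condition instead on the unordered pairs $\{q_i,q_i'\}$. Halfspaces cut at most $(2N+1)^{n+1}$ subsets from these points. A given subset of size at least $m/2$ lies entirely in $Q'$ with probability at most $2^{-m/2}$. Therefore

$$\Pr[M_Q>m]\le2(2N+1)^{n+1}2^{-m/2}.$$

Integrating the minimum of this bound and $1$ proves the claim for $Q$. The proof for $R$ is the same. □

**Lemma 4.4:** *Fix $v\ne0$. Let $\psi\ge0$ be a measurable function of three variables, and put $\psi_S(t)=\psi(t,\rho_S(t),\rho_S''(t))$. Suppose that*

$$\sum_S\int_{U_S}\psi_S(t)\,dt\le\Psi \tag{4.2}$$

*for every two nonempty finite sets that satisfy (G1) and whose points have norm at most $D$. Then*

$$\mathrm E\Bigl[\mathbf 1_{\mathcal B}\sum_{\text{switches}}\frac{\psi_S(t)}{\alpha}\Bigr]\le\frac{Cn\log^{3/2}N}{\sigma}\,\Psi .$$

(Proof) Fix one of the random points, $p$, and condition on all the others. We may assume that $p$ is not alone on its side, since otherwise it takes part in no switch. Let $\mathcal B_p$ be the event that the other points have norm at most $D$.

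For a basis $S$ not containing $p$, let $U_{S,p}$ be the set $U_S$ of the instance with $p$ removed. For $t\in U_{S,p}$, let $H_{S,t}$ be the open halfspace of positions of $p$ for which $s_p^S(tv)<0$. These objects and $\psi_S$ do not depend on the position of $p$. A switch $(t,S,p)$ requires $t\in U_{S,p}$ and $p\in\partial H_{S,t}$.

The equation $s_p^S(tv)=0$ is affine in $t$. On the open set of positions of $p$ where its slope is nonzero, it has a unique root $t(p)$. Implicit differentiation gives

$$\|\nabla t(p)\|=\frac{\rho_S(t(p))}{|v^{\mathsf T}\Pi_Se_p|},$$

which equals $1/\alpha$ at a switch. Let $f_p$ be the density of $p$. By the coarea formula, the conditional expectation of the sum over switches involving $p$ is at most

$$\sum_{S\not\ni p}\int_{U_{S,p}}\psi_S(t)\Bigl(\int_{\partial H_{S,t}}f_p\Bigr)dt. \tag{4.3}$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\Lambda=2+4\sqrt{\log N}$. For every real $s$,

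$$\varphi(s)\le\Lambda\,\Phi(s)(1-\Phi(s))+N^{-2}.$$

This is immediate for $|s|>2\sqrt{\log N}$. Otherwise it follows from the Mills ratio bound $\varphi(s)\le(1+|s|)(1-\Phi(|s|))$. Writing $\mu=\mu_p(H_{S,t})$, we obtain

$$\int_{\partial H_{S,t}}f_p\le\sigma^{-1}\bigl(\Lambda\mu(1-\mu)+N^{-2}\bigr). \tag{4.4}$$

For $t\in U_{S,p}$, the slack of $p$ is positive exactly when $t\in U_S$. By (2.5),

$$1-\mu\le\Pr\bigl[t\in U_S,\ \|p\|\le D\bigm|\text{the other points}\bigr]+N^{-2}. \tag{4.5}$$

Substitute (4.4) and (4.5) into (4.3), multiply by $\mathbf 1_{\mathcal B_p}$, and take expectations. Apply (4.2) to the instance without $p$ for the terms containing $N^{-2}$. The contribution of $p$ is then at most

$$\frac\Lambda\sigma\,\mathrm E\Bigl[\mathbf 1_{\mathcal B}\sum_{S\not\ni p}\int_{U_S}\psi_S(t)\,\mu_p(H_{S,t})\,dt\Bigr]+\frac{(\Lambda+1)\Psi}{\sigma N^2}.$$

For $t\in U_S$, the halfspace $H_{S,t}$ is the same for all $p\in Q\setminus A$ and contains no point of $Q$. The analogous statement holds for $R$. Summing over $p$ and using (4.2) for the full instance gives

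$$\frac{\Lambda\Psi}{\sigma}\,\mathrm E[M_Q+M_R]+\frac{(\Lambda+1)\Psi}{\sigma N}.$$

Lemma 4.3 completes the proof. □

### 4.2. Using the random translation

Let $S$ be a basis and let $p\in S$ be a point that is not alone on its side of $S$. The corresponding *wall* is $W_{S,p}=\{\zeta\in\Gamma_S\mid\lambda_p^S(\zeta)=0\}$. Put $h_{S,p}=1/\|\nabla\lambda_p^S\|$. By (2.3), this is the number $h$ of a switch between $S\setminus\{p\}$ and $S$.

**Lemma 4.5:** *Let $Q$ and $R$ be fixed sets of diameter at most $2D$ satisfying (G1). Let $\phi$ be a Gaussian density with any mean and covariance $\tau^2I_n$. Then*

$$\sum_{S,p}h_{S,p}\int_{W_{S,p}}\phi\ \le\ \frac{16(n+1)D\sqrt{\log N}}{\tau}.$$

(Proof) Write $\zeta=\zeta_0+\tau\xi$ with $\xi$ standard Gaussian, and put

$$Y=\max_{q,q'\in Q}\xi^{\mathsf T}(q-q')+\max_{r,r'\in R}\xi^{\mathsf T}(r-r').$$

Each maximum is over at most $N^2$ centered Gaussian variables of standard deviation at most $2D$. Hence $\mathrm EY\le8D\sqrt{\log N}$.

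We first bound the expected dimension of the optimal face by Stein's identity [15], as is done for degrees of freedom in regression [12]. Let $\pi(\zeta)$ be the point of $\mathrm C(R)-\mathrm C(Q)$ nearest to $\zeta$. The map $\pi$ is Lipschitz and monotone, so its divergence is nonnegative almost everywhere. In the interior of $\Gamma_S$ its derivative is $I_n-\Pi_S$. By Lemma 2.1, distinct cells overlap in null sets. Gaussian integration by parts gives, for any fixed $q\in Q$ and $r\in R$,

$$\sum_S\dim T_S\int_{\Gamma_S}\phi\le\mathrm E[\operatorname{div}\pi]=\frac1\tau\mathrm E\bigl[\xi^{\mathsf T}(\pi(\zeta)-(r-q))\bigr]\le\frac{\mathrm EY}{\tau}. \tag{4.6}$$

Now fix a wall. The cell $\Gamma_S$ is the sum of $\mathrm C(B)-\mathrm C(A)$ and a cone in $T_S^\perp$. If this cone is not full-dimensional in $T_S^\perp$, the wall has zero area. So assume that $\Gamma_S$ is full-dimensional.

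Suppose $p\in A$, and consider the affine vector field $X(\zeta)=p-x^S(\zeta)$, which takes values in $T_A$. Adding $\delta\in T_A$ to $\zeta$ replaces $x^S$ by $x^S-\delta$ and leaves $y^S$ and $z^S$ unchanged. Adding a vector of $T_B$ or $T_S^\perp$ leaves $x^S$ unchanged. Hence $\operatorname{div}X=\dim T_A$.

Along $X$, the derivative of $\lambda_p^S$ is $\lambda_p^S-1$. The derivative of each other weight $\lambda_a^S$, $a\in A$, is $\lambda_a^S$. All remaining test values have derivative zero. Thus $X$ is tangent to every facet of $\Gamma_S$ except $W_{S,p}$, where its outward normal component is $h_{S,p}$. If $p\in B$, the field $X=y^S-p$ has the same properties, with $B$ in place of $A$.

On $\Gamma_S$ we have $|X^{\mathsf T}\nabla\log\phi|=|X^{\mathsf T}\xi|/\tau\le Y/\tau$. Since $\phi$ decays rapidly, the divergence theorem applies to $\phi X$ and gives

$$h_{S,p}\int_{W_{S,p}}\phi=\int_{\Gamma_S}\operatorname{div}(\phi X)\le\int_{\Gamma_S}\Bigl(\dim T_S+\frac Y\tau\Bigr)\phi .$$

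Each basis has at most $n+1$ points. Summing and using (4.6), we get the bound $2(n+1)\mathrm EY/\tau$. □

**Lemma 4.6:** *In the smoothed model, let $v$ be an independent Gaussian vector with covariance $\theta^2I_n$. The case $\theta=0$ with $v$ fixed and nonzero is allowed. For every measurable $f\ge0$,*

$$\mathrm E\Bigl[\mathbf 1_{\mathcal B}\sum_{\text{switches}}\frac{f(t)}\beta\Bigr]\le CnD\sqrt{\log N}\int_0^\infty\frac{f(t)\,dt}{\sqrt{\theta^2t^2+\sigma^2/N}} .$$

(Proof) Condition on $(Q^\circ,R)$. We may assume that both sets have diameter at most $2D$, since otherwise $\mathcal B$ fails. At a switch, the ray $\eta+tv$ crosses a wall $W$ of $(Q^\circ,R)$ transversally. This wall belongs to the larger of the two bases, and its unit normal is $u$.

Fix $W$ and $v$ with $u^{\mathsf T}v\ne0$. The map $(t,\zeta)\mapsto\eta=\zeta-tv$ on $(0,\infty)\times W$ is injective, with Jacobian $|u^{\mathsf T}v|=h\beta$. Change variables in the expectation over $\eta$, and then average over $v$. The contribution of $W$ is at most

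$$h\int_0^\infty f(t)\Bigl(\int_W\phi_t\Bigr)dt,$$

where $\phi_t$ is the density of $\eta+tv$. It is Gaussian with covariance $(\theta^2t^2+\sigma^2/|I|)I_n$. Sum over the walls and apply Lemma 4.5. □

### 4.3. Proofs of the theorems

(Proof of Theorem 4.1) Correctness follows from Lemma 2.4 and Section 3. Since $v$ and $-v$ have the same distribution, it suffices to consider Rotate($v$).

Put $w(t)=1+(t/D)^{3/2}$, $\psi_S=w\rho_S''$ and $V=\|v\|$. Split the integral in (4.2) at $4D/V$. By Lemma 2.3, (4.2) holds with

$$\Psi=2V+2V(4/V)^{3/2}+\int_{4D/V}^\infty\Bigl(\frac tD\Bigr)^{3/2}\frac{8D^2}{Vt^3}\,dt=2V+24V^{-1/2}.$$

We have $\mathrm E\Psi=O(1)$. Indeed, $\mathrm EV^2=1$, and $\mathrm EV^{-2}=n/(n-2)$ for $n\ge3$, while $\mathrm EV^{-1/2}$ is finite for $n=2$. Apply Lemma 4.4 conditionally on $v$ and use the first inequality of (4.1):

$$\mathrm E\Bigl[\mathbf 1_{\mathcal B}\sum_{\text{switches}}w(t)\beta\Bigr]\le\frac{Cn\log^{3/2}N}\sigma . \tag{4.7}$$

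Next apply Lemma 4.6 with $\theta^2=1/n$ and $f=1/w$. We have $\sqrt{t^2/n+\sigma^2/N}\ge(t+\sigma/\sqrt N)/\sqrt{2n}$, and

$$\int_0^\infty\frac{dt}{w(t)(t+\sigma/\sqrt N)}\le\log(1+\kappa\sqrt N)+\frac23 .$$

Therefore

$$\mathrm E\Bigl[\mathbf 1_{\mathcal B}\sum_{\text{switches}}\frac1{w(t)\beta}\Bigr]\le Cn^{3/2}D\sqrt{\log N}\,\log(N\kappa). \tag{4.8}$$

By the Cauchy–Schwarz inequality, the expected number of switches on $\mathcal B$ is at most the geometric mean of (4.7) and (4.8). This is the stated bound. □

(Proof of Theorem 4.2) We may regard $c$ as fixed. Put $t_0=\sigma/(N\kappa)$.

First consider switches with $t<t_0$. By (4.1) and Lemma 4.4 with $\psi_S=\rho_S''$ and $\Psi=2$, the expected sum of their $\beta$ on $\mathcal B$ is $O(n\sigma^{-1}\log^{3/2}N)$. By Lemma 4.6 with $\theta=0$, the expected sum of their $1/\beta$ on $\mathcal B$ is $O(n\kappa t_0\sqrt{N\log N})$. The product is $O(n^2)$, so their expected number on $\mathcal B$ is $O(n)$.

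If $g(c)\ge0$, every other switch satisfies $\rho_S(t)\ge t\ge t_0$ by Lemma 3.1. Take

$$\psi_S(t)=2D\sqrt{\rho_S''/\rho_S}\;\mathbf 1\{\rho_S\ge t\ge t_0\}.$$

By Lemma 2.3 and the Cauchy–Schwarz inequality on $[t_0,4D]$, (4.2) holds with

$$\Psi=2D\Bigl(\sqrt{2\log(4D/t_0)}+\int_{4D}^\infty\frac{\sqrt8\,D}{t^2}\,dt\Bigr)=O\bigl(D\log^{1/2}(N\kappa)\bigr).$$

The second inequality of (4.1) and Lemma 4.4 give the result. □

Adding the noise ourselves gives an approximation guarantee for arbitrary data.

**Corollary 4.7:** *Let $Q$ and $R$ be arbitrary nonempty finite subsets of the unit ball, and let $0<\varepsilon\le1$. With probability at least $1-N^{-(n+1)}$, one can find a feasible pair whose distance exceeds the minimum by at most $\varepsilon$. The expected number of cycles is $O(n^{3/2}\varepsilon^{-1/2}\log^{5/4}N\,\log^{1/2}(nN/\varepsilon))$.*

(Proof) Perturb the points with $\sigma=\varepsilon/(16\sqrt{n\log N})$, run the randomized dual algorithm, and apply the resulting convex weights to the original points. By (2.5), with the stated probability no point moves by more than $\varepsilon/4$. Then, for every choice of weights, the distance changes by at most $\varepsilon/2$. The number of cycles follows from Theorem 4.1 with $\kappa=O(\sqrt{n\log N}/\varepsilon)$. □

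## 5. A Lower Bound

**Theorem 5.1:** *There is an absolute constant $c_0>0$ with the following property. For every $n\ge2$ and $0<\sigma\le c_0/n^2$, there are $N\le\sigma^{-n}+1$ means in the unit ball for which the expected number of cycles of the randomized dual algorithm is*

$$\Omega\bigl(n\,\sigma^{-1/2}(\log N)^{-1/4}\bigr).$$

(Proof) Let $o$ be a unit vector. Let $Q$ consist of one point $q$ with mean $-o/2$. Let the means of $R$ form a $\sigma$-net of the sphere with center $o/2$ and radius $1/4$, having between $2^n$ and $\sigma^{-n}$ points. Put $P=\mathrm C(R)-q$, and let $P_0$ be the ball with center $o$ and radius $1/4$.

Since $\log N\ge n\log2$, with probability at least $1/2$ the Hausdorff distance between $P$ and $P_0$ is at most $\delta=C\sigma\sqrt{\log N}$. Fix such data. Taking $c_0$ small makes $\delta$ smaller than any prescribed constant.

Let $\pi$ and $\pi_0$ be the nearest-point maps of $P$ and $P_0$. Adding their variational inequalities gives

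$$\|\pi(\zeta)-\pi_0(\zeta)\|^2\le\delta\bigl(\|\zeta-\pi(\zeta)\|+\|\zeta-\pi_0(\zeta)\|\bigr)\le C\delta(1+\|\zeta\|). \tag{5.1}$$

Let $\mathcal G$ be the event that $1/2\le\|v\|\le2$ and $|o^{\mathsf T}v|\le\|v\|/2$. Its probability is bounded below by an absolute constant and tends to $1$ as $n\to\infty$. On $\mathcal G$ the line $\mathbf Rv$ has distance at least $\sqrt3/2$ from $o$, so Rotate($v$) finds no contact. Let $(\{q\},B(t))$ be its basis at $t\in[1,2]$.

We first show that $B(t)$ is large on average. The divergence of $\pi_0$ is $n$ inside $P_0$ and $(n-1)/(4\|\zeta-o\|)$ outside. Applying Stein's identity to both maps and using (5.1), we get

$$\mathrm E_v[(\operatorname{div}\pi)(tv)]\ge\mathrm E_v[(\operatorname{div}\pi_0)(tv)]-Cn\sqrt\delta\ge c_1n$$

for an absolute constant $c_1>0$. The divergence of $\pi$ is at most $n$. On $\mathcal G$ it almost surely equals $|B(t)|-1$ at $tv$. Hence

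$$\mathrm E_v[\mathbf 1_{\mathcal G}|B(t)|]\ge\max\{\Pr[\mathcal G],\ c_1n-n(1-\Pr[\mathcal G])\}=\Omega(n). \tag{5.2}$$

Next we show that no point stays in $B(t)$ for long. If $r\in B(t)$, then $r-q$ and $\pi(tv)$ lie on a common supporting hyperplane of $P$. Both are within $\delta$ of $P_0$ and within $\delta$ of the corresponding parallel supporting hyperplane of $P_0$. Their distance is therefore $O(\sqrt\delta)$. By (5.1), on $\mathcal G$ the point $r-q$ is within $O(\sqrt\delta)$ of $\pi_0(tv)$.

On $\mathcal G$, for $t\in[1,2]$, the vector $tv-o$ turns monotonically in a plane, through an angle less than a half turn. Its angular speed is bounded below by an absolute constant. Thus $\|\pi_0(tv)-\pi_0(t'v)\|=\Omega(|t-t'|)$, and each $r$ belongs to $B(t)$ for a set of $t\in[1,2]$ of measure $O(\sqrt\delta)$.

Integrating (5.2) over $[1,2]$ shows that the expected number of distinct points of $R$ occurring in a basis is $\Omega(n/\sqrt\delta)$. The number of cycles is at least the number of these points. □

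For fixed $n\ge2$ and $\sigma\to0$, these instances have $\log N=O(\log(1/\sigma))$ and $\kappa=O(1/\sigma)$. On them, Theorems 4.1 and 5.1 agree up to powers of $\log(1/\sigma)$. The exact dependence on $n$ is not determined here. Our analysis also does not cover the original deletion rule of [7], because Lemma 4.4 uses the fact that the current basis is determined by $t$ and the data, independently of the earlier cycles.
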